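# Forgetting the Derivation

Claude

*Autonomous unpublished manuscript*

### How much of the Szilard word an interpreted learner needs

A learner may receive, with each string, the sequence of names of the rules that derived it. We ask how much of this sequence can be withheld, and answer exactly for all sources obtained by imposing monoid identities on it. Paired with the string, such a source makes the ε-free context-free (or multiple context-free) grammars identifiable in the limit iff it is nontrivial. It does so for all context-free grammars iff it preserves the count of every name, and for all multiple context-free grammars iff it forgets nothing. Without the string, a learner who confuses $m$ repetitions of any block with $m+p$ repetitions can identify the context-free grammars iff $m\le 1$ and every finitely generated group of exponent dividing $p$ is finite. Finally, both synergy and interference between compositional sources occur in the class of all Greibach normal form grammars.

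**Keywords** Inductive inference, Szilard languages, Monoid varieties, Burnside problem

## Introduction

Case, Heinz and Kobele (2014), henceforth CHK, treat strings, meanings and prosody as different views of one derivation. Their theorems 5 and 6 show that views can *interfere* (each permits learning, but the pair does not) and can be *synergetic* (only the pair permits learning). Both proofs use classes built for the purpose. The case they examine in detail is due to Mäkinen (1992): context-free grammars in Greibach or Chomsky normal form are learnable when each string comes with its *Szilard word*, the preorder list of the names of the rules used.

A complete Szilard word is a great deal to give a learner. CHK's own example of a forgetful view, which reduces a word to its set of letters, suggests giving less. Would the set of names do? Their counts? The parities of their counts? Each of these sources arises by imposing monoid identities on the Szilard word. We determine, over all such sources, exactly how far the identifiability result extends.

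| Class of grammars | Identifiable from string and source iff the source |
|---|---|
| ε-free, context-free or multiple context-free | is not constant (theorem 4) |
| context-free, or multiple context-free of bounded dimension | preserves every count (theorem 5) |
| multiple context-free | preserves the whole word (theorem 6) |

The lower bounds in the last two rows need only three and four rules. We then remove the string. For sources that miscount repetitions, learnability turns out to depend on the Burnside problem (theorem 8). Related constructions place both of CHK's phenomena in the full class of Greibach normal form grammars (corollary 9 and theorem 10). Our results concern identifiability, and we make no claims about efficiency.

Structural information as an aid to learning goes back at least to Sakakibara (1992). Shinohara (1994) showed that non-erasing grammars become learnable once the number of rules is bounded (see also Kanazawa 1998). This idea already handles the set of names in the first row. It does not handle parities, under which a rule can be used without ever showing up in the data. That erasing can obstruct learning is known from pattern languages (Reidenbach 2006), and links between learnability and algebraic finiteness conditions appear in Stephan and Ventsov (2001).

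More recently, Peng, Saberi and Velegkas (2026) obtained identifiability across the Chomsky hierarchy from full, possibly corrupted, computation traces. Charikar, Kleinberg and Pabbaraju (2026a,b) showed that very small annotations suffice when they may be designed for each language as a whole. Our annotations are instead computed from the derivation by a fixed compositional map, and for these we obtain necessary and sufficient conditions.

## 1 Mathematical Preliminaries

We write $\varepsilon$ for the empty word, $|u|_x$ for the number of occurrences of $x$ in $u$, and $u\setminus x$ for the result of erasing them.

We use CHK's learning framework. A grammar $G$ has a set $\mathscr A(G)$ of tectostructures. A *source* is a function $f$ on tectostructures, the same for all grammars, and $\mathscr O_f(G)=\{f(t):t\in\mathscr A(G)\}$ is the *observable language*. Grammars with the same observable language are *$f$-equivalent*. An *$f$-text* for $G$ is an infinite sequence listing exactly the elements of $\mathscr O_f(G)$, with repetitions and pauses allowed. A *learner* is any function from finite sequences to grammars. A class is *$f$-identifiable* if some learner, on every $f$-text for every $G$ in the class, converges to a grammar $f$-equivalent to $G$. Conjectures need not belong to the class. The source $\langle f,g\rangle$ sends $t$ to $(f(t),g(t))$.

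Our grammars are non-deleting multiple context-free grammars (Seki et al. 1991). Fix countably infinite sets of terminals, of nonterminals of each dimension $d\ge1$, and of names. The set of names is $\mathscr S$. A rule for a nonterminal $A$ of dimension $d$ has the form
$$A(\alpha_1,\dots,\alpha_d)\leftarrow B_1(\vec v_1),\dots,B_k(\vec v_k)\qquad(k\ge0).$$
Each *premise* $B_i(\vec v_i)$ has as many variables as the dimension of $B_i$, and all variables are distinct. The $\alpha_j$ are strings of terminals and these variables, and every variable occurs exactly once in $\alpha_1\cdots\alpha_d$. A *grammar* consists of a start symbol $S$ of dimension 1 and finitely many named rules, with distinct names. The same rule may appear under several names, although none of our counterexamples needs this.

An *$A$-tree* is a derivation tree whose root is a rule for $A$. Its nodes carry rules together with their names. We let $\mathscr A(G)$ be the set of $S$-trees. The string derived by $t$ is $\mathtt{yield}(t)$, and the preorder sequence of its names is $\mathtt{sz}(t)$. Within one grammar, $\mathtt{sz}(t)$ determines $t$. We assume without loss of generality that every rule of a target grammar occurs in some $S$-tree. Our learners conjecture a grammar with no rules whenever their instructions supply no other conjecture.

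A grammar is *ε-free* if no $\alpha_j$ is empty. Context-free grammars have dimension 1, and we write them as usual, with premises in left-to-right order. Those whose rules all have the form $A\to aB_1\cdots B_k$ are in *Greibach normal form* (GNF). The *skeleton* of a grammar is the context-free grammar obtained by replacing each rule with $A\to B_1\cdots B_k$ under the same name. It has the same Szilard words.

The *size* of a grammar is the largest of the following: its number of rules, the dimension of a nonterminal, the number of premises in a rule, and the number of terminal occurrences in a rule.

## 2 Abstracted Derivations

### 2.1 Definitions

A *substitution* is a monoid homomorphism $\theta:\mathscr S^*\to\mathscr S^*$, possibly erasing. An *abstraction* is a congruence $\approx$ on $\mathscr S^*$ such that $u\approx v$ implies $\theta(u)\approx\theta(v)$ for every substitution $\theta$. Abstractions are thus the equational theories of monoid varieties. We write $[u]$ for the class of $u$, and define the source
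$$\mathtt{sz}_\approx(t)=[\mathtt{sz}(t)].$$

Equality is an abstraction. So are having the same multiset of names, having the same set of names (CHK's $f_{set}$), and having the same counts modulo 2. For $m\ge0$ and $p\ge1$, so is the least congruence $\approx_{m,p}$ that identifies $u^m$ with $u^{m+p}$ for every word $u$. We write $\mathtt{sz}_{m,p}$ for its source.

An abstraction is

- *trivial* if all words are equivalent, or equivalently if $x\approx\varepsilon$ for some name $x$;
- *balanced* if $u\approx v$ implies $|u|_x=|v|_x$ for all $x$;
- *locally finite* if the words over any finite set of names fall into finitely many classes.

A name $x$ is *essential* in $u$ if $u\not\approx u\setminus x$. Since erasing is a substitution, this depends only on $[u]$. Under parity, for example, the essential names are those that occur an odd number of times.

### 2.2 Intuition

Being a congruence makes a source compositional. Closure under substitution says that what it forgets about single rules it also forgets about blocks of rules.

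A learner who can bound the size of the target, and who knows its symbols, has only finitely many grammars to consider. If the grammar is ε-free, a string bounds the size of every rule used to derive it. The second source then need only signal when a new rule has been used, and any nontrivial abstraction does this often enough.

Silent constituents hide the number of premises from the string, and only exact counts restore it. Unboundedly many silent components hide the size of the grammar altogether. The learner must then rely on each value of the source being paired with a single string.

### 2.3 Relations to Gold Learning

We need two standard arguments, which we prove in the forms we use. The first is Gold's (1967); see also Angluin (1980).

**Lemma 1.** *Suppose that $\mathscr O_f(G_n)\subsetneq\mathscr O_f(G_\infty)$ for all $n$, and that each element of $\mathscr O_f(G_\infty)$ belongs to $\mathscr O_f(G_n)$ for all large $n$. Then no class containing all these grammars is $f$-identifiable.*

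*Proof.* Suppose a learner identifies every $G_n$. Build a text for $G_\infty$ in stages. At each stage append the next element of $\mathscr O_f(G_\infty)$, and choose $n$ such that all data so far lie in $\mathscr O_f(G_n)$. Continue with a text for $G_n$ until the learner's conjecture is correct for $G_n$. On the resulting text the learner is wrong about $G_\infty$ infinitely often. □

The second is a form of learning with a known bound on the target (compare Jain and Sharma 1993).

**Lemma 2.** *Suppose a finite list of grammars is assigned to each finite sequence of data. Suppose that on every $f$-text for every $G\in\mathscr G$ the lists are eventually constant, and that the final list contains a grammar $f$-equivalent to $G$. Then $\mathscr G$ is $f$-identifiable.*

*Proof.* Enumerate the possible values of $f$ as $o_0,o_1,\dots$. At stage $i$, discard the listed grammars that fail to generate some datum seen. Of the rest, call *survivors* those that generate the fewest of $o_0,\dots,o_i$, and conjecture the first survivor.

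Eventually the undiscarded grammars are exactly the listed grammars whose languages contain $\mathscr O_f(G)$. Those with strictly larger languages eventually generate more of $o_0,\dots,o_i$ than $G$ does. From then on the survivors are exactly the listed grammars equivalent to $G$. □

### 2.4 The Three Thresholds

Let $f$ be $\mathtt{sz}_\approx$ or $\langle\mathtt{yield},\mathtt{sz}_\approx\rangle$, and fix an $f$-text for a grammar $G$ with $\mathscr A(G)\neq\emptyset$. Call a datum a *witness* if it is the first datum, or if it has an essential name that no earlier datum has. Let $R$ be the set of names essential in some datum. These are names of rules of $G$, so there are finitely many witnesses, and they determine $R$. Choose $S$-trees $t_1,\dots,t_q$ that produce the witnesses.

**Lemma 3.** *If $\approx$ is nontrivial, then*

1. *every rule of $G$ occurs in some $t_i$;*
2. *each nonterminal has at most one rule named outside $R$;*
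3. *if a substitution $\theta$ fixes each name in $R$, then $\theta(\mathtt{sz}(t))\approx\mathtt{sz}(t)$ for all $t\in\mathscr A(G)$.*

*Proof.* Call a rule for $A$ *avoidable* if some $A$-tree does not use it. We first show that the name $x$ of an avoidable rule lies in $R$.

Take an $S$-tree that uses $x$. A lowest occurrence of $x$ roots an $A$-tree containing exactly one $x$. Replace this subtree by an $A$-tree without $x$. We now have two $S$-trees, with $j+1$ and $j$ occurrences of $x$. If $x$ is inessential in a word $u$, erasing all other names from $u\approx u\setminus x$ gives $x^{|u|_x}\approx\varepsilon$. So $x\notin R$ would give $x^{j+1}\approx\varepsilon\approx x^j$, and hence $x\approx\varepsilon$, contrary to nontriviality.

For (1), suppose that $A$ occurs in some $t_i$. Each unavoidable rule for $A$ occurs in the subtree at that point. Each avoidable rule for $A$ has a name that is essential in a witness, and so occurs in the corresponding tree. Thus all rules for $A$, and all their premises, occur in the chosen trees. Since $S$ occurs in $t_1$, (1) follows by induction from the start symbol.

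For (2), a smallest $A$-tree uses a rule for $A$ only at its root. All other rules for $A$ are therefore avoidable.

For (3), let $u=\mathtt{sz}(t)$. Suppose that $u\approx u'$, where $u'$ results from erasing a set $I$ of names, and that $x$ is inessential in $u$. Erasing $I$ from $u\approx u\setminus x$ gives $u'\approx u'\setminus x$. By induction $u\approx u_0$, where $u_0$ retains only the essential names of $u$. These lie in $R$, so $\theta(u)\approx\theta(u_0)=u_0\approx u$. □

Let $\mathscr K(b)$ be the finite list of grammars of size at most $b$ such that

- their terminals occur in the witnesses;
- their names lie in $R$ or among the first $b$ names outside $R$;
- their nonterminals are among the first $b$ of their dimension.

Let $f=\langle\mathtt{yield},\mathtt{sz}_\approx\rangle$ with $\approx$ nontrivial, and suppose some grammar equivalent to $G$ has size at most $b$. Remove its unused rules. It has the same texts as $G$, so lemma 3 applies to it. By (1) its terminals occur in the witnesses, and by (3) its names outside $R$ can be changed freely. Hence $\mathscr K(b)$ contains a grammar equivalent to $G$. The witnesses seen so far eventually stop changing. By lemma 2, *it therefore suffices to obtain such a bound $b$ from the witnesses.*

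**Theorem 4.** *Let $\mathscr G$ be a class of ε-free grammars that contains the GNF grammars. Then $\mathscr G$ is $\langle\mathtt{yield},\mathtt{sz}_\approx\rangle$-identifiable iff the abstraction $\approx$ is nontrivial.*

*Proof.* If $\approx$ is trivial, apply lemma 1 to GNF grammars for $\{a,\dots,a^n\}$ and $a^+$.

Let $\approx$ be nontrivial, and let $\ell$ be the total length of the strings in the witnesses. Every component derived at a node is nonempty and survives into the yield. By lemma 3(1), all dimensions are therefore at most $\ell$, and each rule has at most $\ell$ premises and $\ell$ terminal occurrences.

Call a rule a *unit* if it has one premise and no terminals. The trees $t_i$ have at most $\ell$ nodes carrying terminals, and these include all their leaves. They therefore have fewer than $\ell$ branching nodes. So $G$ has at most $2\ell$ non-unit rules.

Suppose that the only rule for some $A\ne S$ is a unit named outside $R$. Its premise is not $A$, since an $A$-tree exists. Substitute this rule for every premise $A$ in the grammar, and delete it. This preserves yields and erases one name from all Szilard words. Each remaining rule keeps its name, its left-hand nonterminal, and its numbers of premises and terminals. Repeat as long as possible. By lemma 3(3) the result is equivalent to $G$.

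Every remaining nonterminal other than $S$ has a non-unit rule or a rule named in $R$. So at most $2\ell+|R|+1$ nonterminals remain. By lemma 3(2) there are at most $b=2\ell+2|R|+1$ rules, and the size is at most $b$. □

One ε-rule is enough to move the threshold.

**Theorem 5.** *Let $\mathscr G$ contain the context-free grammars, and suppose that all its nonterminals have dimension at most some fixed $d$. Then $\mathscr G$ is $\langle\mathtt{yield},\mathtt{sz}_\approx\rangle$-identifiable iff the abstraction $\approx$ is balanced. If it is not balanced, identification fails already for context-free grammars with three rules and two terminals.*

*Proof.* Let $\approx$ be balanced. The witnesses then determine the total number $\nu$ of nodes in the $t_i$, as well as their total yield length $\ell$. By lemma 3(1), $G$ has size at most $\max(d,\nu,\ell)$.

Now let $\approx$ be unbalanced. Erasing all names but one from an unbalanced pair gives $x^m\approx x^{m+p}$ with $p\ge1$. Let $e\ge m$ be a positive multiple of $p$. Then $x^e\approx x^{2e}$, and so
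$$x^i\approx x^j\quad\text{whenever } i,j\ge e\text{ and } i\equiv j \pmod e.\tag{$*$}$$
For $n\ge1$ consider the following grammars, with rules named $r$, $x$ and $y$.
$$
\begin{array}{llll}
G_n: & r:\ S\to B^{ne} & x:\ B\to\varepsilon & y:\ B\to a\,B^{ne}\,b\\
G_\infty: & r:\ S\to B^{2e} & x:\ B\to\varepsilon & y:\ B\to a\,B^{2e}\,b\,B^{e}
\end{array}
$$
Call the occurrences of $B$ on right-hand sides *slots*. The $e$ slots after $b$ in $G_\infty$ are *outer*, and all others are *inner*.

Read $a$ and $b$ as opening and closing brackets. We regard a well-bracketed word $w$ with $k$ pairs as an ordered tree, with an added root $0$ and with nodes $1,\dots,k$ in preorder. Let $K$ be the set of all pairs
$$\bigl(w,\ [\,r\,x^{i_0}\,y\,x^{i_1}\cdots y\,x^{i_k}\,]\bigr)$$
in which $w$ is such a word and

- (a) $k+i_0+\dots+i_k\equiv0\pmod e$;
- (b) $i_j\ge e$ whenever node $j$ is a leaf of $w$.

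All our grammars generate subsets of $K$. Condition (a) holds because every rule has a multiple of $e$ slots, each filled by $x$ or $y$. Condition (b) holds because a leaf has at least $e$ inner slots, all filled by $x$.

Conversely, take an element of $K$. By $(*)$ we may assume that every $i_j<2e$. We derive this element in $G_\infty$, and in $G_n$ whenever $n\ge2k$. Node $0$ uses rule $r$. Nodes $j=1,\dots,k$ use rule $y$ and are placed in turn as follows, with all unused slots filled by $x$.

*If $j$ is a first child*, its parent is $j-1$. Skip $i_{j-1}$ inner slots of the parent and put $j$ in the next one. The run of $x$'s before the $j$th $y$ then has length exactly $i_{j-1}$.

*Otherwise* $j$ has an immediately preceding sibling $j'$, and $j-1$ is a leaf. In $G_n$, skip $s$ slots of the parent after the one holding $j'$, and put $j$ in the next one. In $G_\infty$, skip $s$ outer slots of $j'$, and put $j$ in the next one. In either grammar the run before the $j$th $y$ has length $c+s$, where $c$ is fixed by $w$ and the earlier placements. Moreover $c\ge e$, because the run includes all inner slots of $j-1$. Choose $0\le s<e$ with $c+s\equiv i_{j-1}\pmod e$. By (b) and $(*)$, the run is equivalent to $x^{i_{j-1}}$.

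There is room in $G_\infty$ because $i_{j-1}<2e$ and $s<e$. There is room in $G_n$ because each of at most $k$ children takes up at most $2e$ slots. In both cases the yield is $w$. The last run has length at least $e$, as does $x^{i_k}$, since $k$ is a leaf. Its length is congruent to $i_k$, since both Szilard words satisfy (a) and their other runs have congruent lengths. So the two Szilard words are equivalent.

Thus $G_\infty$ generates $K$, and each element of $K$ is generated by $G_n$ for all large $n$. The string $(ab)^{ne+1}$ is a yield of $G_\infty$ but not of $G_n$. Lemma 1 applies. □

The negative half used only $(*)$, for the single name $x$. It therefore covers every function of the Szilard word that is unchanged when a factor $x^e$ is replaced by $x^{2e}$, including its set of $n$-grams for any fixed $n$. Since $G_n$ and $G_\infty$ have different yields, the proof of lemma 1 shows that not even the *string* language can be identified from such data.

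**Theorem 6.** *The class of all grammars is $\langle\mathtt{yield},\mathtt{sz}_\approx\rangle$-identifiable iff the abstraction $\approx$ is equality. If it is not equality, identification fails already for grammars with at most four rules.*

*Proof.* Let $\approx$ be equality. The second components of the data form an $\mathtt{sz}$-text. Let $\nu$ be the total length of its witnesses. By lemma 3(1), the skeleton of $G$ belongs to $\mathscr K(\nu)$, up to renaming of nonterminals. Run the procedure of lemma 2 on this text with these lists. Eventually the survivors are fixed, all have the Szilard language of $G$, and include its skeleton.

Enumerate all grammars as $H_0,H_1,\dots$. At stage $i$ conjecture the first of $H_0,\dots,H_i$ that generates all pairs seen and whose skeleton is a survivor, up to renaming of nonterminals. Once the survivors are fixed, any such grammar has the same Szilard words as $G$ and pairs each with exactly one string. If it is not equivalent to $G$, some datum refutes it. Since $G$ itself eventually qualifies, the learner converges correctly.

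For the converse, theorem 5 covers unbalanced abstractions. So let $\approx$ be balanced, with $u\approx v$ and $u\ne v$. These words have the same length and differ at some position. Send the name that $u$ has there to $y_1$, and all other names to $y_2$. We may thus assume that $u,v\in\{y_1,y_2\}^*$.

Let $Q\subseteq\{y_1,y_2\}^*$ be regular. Take a complete deterministic automaton with states $1,\dots,d$ that recognizes $Q$ reading from right to left. Define $G(Q)$ with a nonterminal $A$ of dimension $d$ and four rules.

- Rule $x$ has no premises. It puts $a$ in the component of $A$ indexed by the initial state, and $\varepsilon$ in the others.
- For $h=1,2$, rule $y_h$ is $A(\alpha_1,\dots,\alpha_d)\leftarrow A(v_1,\dots,v_d)$, where $\alpha_j$ concatenates those $v_i$ for which $y_h$ takes state $i$ to state $j$.
- Rule $r$ is $S(\beta\,b\,\gamma)\leftarrow A(v_1,\dots,v_d)$, where $\beta$ concatenates the variables of accepting states and $\gamma$ the rest.

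The Szilard words are the $rwx$ with $w\in\{y_1,y_2\}^*$. The letter $a$ follows the run of the automaton, so the yield is $ab$ if $w\in Q$ and $ba$ otherwise. Put
$$Q_\infty=u\{y_1,y_2\}^*,\qquad C_n=[\,r\,u\,y_1^n\,x\,],\qquad Q_n=Q_\infty\cup\{w\in\{y_1,y_2\}^*: rwx\in C_n\}.$$
Since $\approx$ is balanced, the $C_n$ are finite and distinct. In particular $Q_n$ is regular.

The class $C_n$ also contains $r\,v\,y_1^n\,x$, so $G(Q_\infty)$ pairs it with both $ab$ and $ba$. The observable language of $G(Q_n)$ is that of $G(Q_\infty)$ with the single pair $(ba,C_n)$ removed. Lemma 1 applies. □

The learners of theorems 4–6 are computable if classes are presented by representatives, $\approx$ is decidable, and membership in observable languages is uniformly decidable. This holds for every decidable balanced abstraction, since one can inspect all trees with the given number of nodes. It also holds for sets and parities. There one records the finitely many possible values in the nonterminals and uses the decidability of string membership (Seki et al. 1991).

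## 3 Learning from Names Alone

We now withhold the string. Two cases are immediate. If $\approx$ is balanced, the class of all grammars is $\mathtt{sz}_\approx$-identifiable by lemma 2, since the skeleton of the target lies in $\mathscr K(\nu)$ as above. If $\approx$ is locally finite, every observable language is finite, and the learner can conjecture the first grammar that generates exactly the data seen. Between these two cases learning can fail.

Given names $r$, $x$ and $Y=\{y_1,\dots,y_d\}$, let $L(n,k)$ be the GNF grammar
$$r:\ S\to aB^n,\qquad x:\ B\to a,\qquad y_i:\ B\to a_iB^k\quad(1\le i\le d),$$
where $n,k\ge1$. Define the *$k$-weight* of a word over $Y\cup\{x\}$ by counting $-1$ for each $x$ and $k-1$ for each $y_i$. After a prefix of weight $h$, a leftmost derivation has $n+h$ pending occurrences of $B$. Hence $ru$ is a Szilard word of $L(n,k)$ iff $u$ has $k$-weight $-n$ and every proper prefix of $u$ has greater weight.

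**Theorem 7.** *Let $\approx$ be an abstraction with $x\approx x^{p+1}$ for some $p\ge1$, and let $\mathscr G$ contain the GNF grammars. Then $\mathscr G$ is $\mathtt{sz}_\approx$-identifiable iff $\approx$ is locally finite.*

*Proof.* Suppose that $\approx$ is not locally finite. Let $d$ be least such that the words over $d+1$ names fall into infinitely many classes. Then $d\ge1$, and with $|Y|=d$ the words of $Y^*$ fall into finitely many classes. Let $U$ be the set of words over $Y\cup\{x\}$ that end in $x$ and contain a multiple of $p$ occurrences of $x$. Put $K=\{[ru]:u\in U\}$.

*$K$ is infinite.* Otherwise, erasing $r$ shows that $U$ meets finitely many classes. Every word over $Y\cup\{x\}$ has the form $uv$, where $u\in U\cup\{\varepsilon\}$ and $|v|_x<p$. Such words $v$ meet finitely many classes, because $Y^*$ does. This contradicts the choice of $d$.

*The grammars $L(np,1)$ approximate $K$.* Their Szilard words are those of $r(Y^*x)^{np}$. Each therefore generates a finite, hence proper, subset of $K$. A given element of $K$ is generated for all large $n$, by lengthening the final run of $x$'s by a multiple of $p$.

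*The grammar $L(2p,p+1)$ generates $K$.* If $ru$ is one of its Szilard words, then $u$ ends in $x$ and $|u|_x=2p+p\sum_i|u|_{y_i}$, so $u\in U$. Conversely let $u\in U$. If $u\in x^*$, then $u\approx x^{2p}$. Otherwise write $u=x^iyu'$ with $y\in Y$, and make three changes, each of which preserves the class.

1. Reduce $i$ by a multiple of $p$ until $i\le p$, keeping it positive if it was positive.
2. Replace the displayed $y$ by $y^{1+jp}$, with $j$ so large that every prefix containing this whole block has positive $(p+1)$-weight.
3. The total weight is now a positive multiple of $p$. Lengthen the final run of $x$'s until the weight is $-2p$.

Every proper prefix of the result has weight greater than $-2p$, as required. Lemma 1 applies. □

Theorem 7 covers every abstraction that makes the names generate a group of finite exponent. For the next theorem we recall two classical facts. There are arbitrarily long square-free words over three letters (Thue 1906). And all finitely generated semigroups satisfying $s^{p+1}=s$ are finite iff all finitely generated groups satisfying $g^p=1$ are finite (Green and Rees 1952).

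**Theorem 8.** *Let $\mathscr G$ contain the GNF grammars. Then $\mathscr G$ is $\mathtt{sz}_{m,p}$-identifiable iff $m\le1$ and every finitely generated group satisfying $g^p=1$ is finite.*

*Proof.* For $m\le1$, theorem 7 applies. Local finiteness of $\approx_{m,p}$ is the stated condition on groups, directly for $m=0$ and by Green and Rees for $m=1$.

Let $m\ge2$ and $|Y|=3$. Let $U$ be the set of words over $Y\cup\{x\}$ that end in $x^m$ and have $m$-weight divisible by $p$. Put $K=\{[ru]:u\in U\}$, and
$$G_n=L(np,\,m)\quad(n\ge m),\qquad G_\infty=L\bigl((m+1)p,\ m+2p\bigr).$$
All these grammars generate subsets of $K$. Indeed, the last name other than $x$ has at least $m$ premises, all filled by $x$, and the $m$-weight and $(m+2p)$-weight of a word agree modulo $p$.

Let $u\in U$. For large $n$, all prefixes of $u$ have $m$-weight greater than $-np$. Lengthening the final run by a suitable multiple of $p$ shows that $G_n$ generates $[ru]$.

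For $G_\infty$, first use $x^{m+p}\approx_{m,p}x^m$ to shorten every run of $x$'s to length at most $m+p-1$. The word stays in $U$. Each $y_i$ has $(m+2p)$-weight $m+2p-1$, so every prefix now has weight at least $-(m+p-1)>-(m+1)p$. Lengthen the final run by a multiple of $p$ until the total weight is $-(m+1)p$. Thus $G_\infty$ generates exactly $K$.

It remains to show that $G_n$ misses an element of $K$. Take a square-free word $z_1\cdots z_N$ over $Y$, with $N=(n+1)p$. Then $u=z_1x^m\cdots z_Nx^m$ has $m$-weight $-N$ and lies in $U$. Consider
$$W=\{\,r\,z_1x^{i_1}\cdots z_Nx^{i_N}: i_1,\dots,i_N\ge m\,\}.$$
Erasing $x$ from a word of $W$ leaves a square-free word. Since $m\ge2$, a factor $v^m$ of a word of $W$ must therefore have $v\in x^*$. Exchanging $v^m$ and $v^{m+p}$ then alters at most one run, and leaves it of length at least $m$. So $[ru]\subseteq W$.

After its initial $r$, every word of $W$ has $m$-weight at most $-N<-np$. None is a Szilard word of $G_n$. Lemma 1 applies. □

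For $m\le1$, the context-free grammars are consequently identifiable when $p\in\{1,2,3,4,6\}$ (Burnside 1902; Sanov 1940; Hall 1958), and are not when $p$ is odd and at least 665 (Adian 1979). For $p=5$, the learning question is precisely the Burnside problem for exponent 5.

The sources $\mathtt{sz}_{1,1}$, $\mathtt{sz}_{2,1}$ and $\mathtt{sz}$ are increasingly informative. The context-free grammars are identifiable from the first and third, but not from the second. The second also gives synergy on a standard class.

**Corollary 9.** *Let $\mathscr G$ be a class of ε-free grammars that contains the GNF grammars. Then $\mathscr G$ is neither $\mathtt{yield}$-identifiable nor $\mathtt{sz}_{2,1}$-identifiable, but it is $\langle\mathtt{yield},\mathtt{sz}_{2,1}\rangle$-identifiable.*

*Proof.* The first and last claims are theorem 4, for the trivial abstraction and for $\approx_{2,1}$. The second is theorem 8. □

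For interference we use two sources that are not abstractions in the sense of §2.1. Call a rule for $A$ *recursive* if $A$ is among its premises, as with a rule that adds a modifier.

- $\mathtt{rec}(t)$ assigns $0$ to each name absent from $t$. To a name that is present it assigns its number of occurrences if its rule is recursive, and the symbol $\star$ otherwise.
- $\mathtt{adj}(t)$ is the set of pairs $(x,y)$ of distinct names such that $xy$ is a factor of $\mathtt{sz}(t)$.

Both are compositional. The first is a sum of contributions of nodes, with $\star$ absorbing. The second is computed bottom-up by also keeping track of the first and last name of each subtree.

**Theorem 10.** *Every class $\mathscr G$ containing the GNF grammars is $\mathtt{rec}$-identifiable and $\mathtt{adj}$-identifiable, but not $\langle\mathtt{rec},\mathtt{adj}\rangle$-identifiable.*

*Proof.* Every $\mathscr O_{\mathtt{adj}}(G)$ is finite, so $\mathscr G$ is $\mathtt{adj}$-identifiable.

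Order the values of $\mathtt{rec}$ by putting $c\le c'$ if they have $0$ and $\star$ in the same places and $c$ is at most $c'$ elsewhere. We claim that $\mathscr O_{\mathtt{rec}}(G)$ is upward closed.

Any $B$-tree can be *pruned* to a $B$-tree with no recursive rules and no new rules. To do so, repeatedly replace the subtree at a recursive node by an immediate subtree with the same nonterminal. Now suppose that a node $v$ of $t$ carries a recursive rule for $A$. Insert a new node with this rule directly above $v$. Fill one $A$-premise with the subtree at $v$, and the other premises with pruned copies of the corresponding subtrees of $v$. The count of this rule rises by one, and no other entry of $\mathtt{rec}(t)$ changes. This proves the claim.

By Dickson's lemma, every subset of $\mathbb N^k$ has finitely many minimal elements. As $G$ has finitely many names, the same holds for $\mathscr O_{\mathtt{rec}}(G)$. Once these elements have appeared, the upward closure of the data is $\mathscr O_{\mathtt{rec}}(G)$. A learner therefore succeeds by conjecturing the first grammar that generates exactly this closure.

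For the pair, let $J(n,k)$ be the GNF grammar
$$r:\ S\to aB^n,\qquad x:\ B\to a,\qquad y:\ B\to aDB^k,\qquad z:\ D\to a.$$
Its Szilard words are those of $L(n,k)$ for $Y=\{y\}$, with $y$ replaced by $yz$. Its only recursive rule is $y$. On all these grammars, $\langle\mathtt{rec},\mathtt{adj}\rangle$ is thus the same function of the Szilard word, and this function does not depend on the lengths of the nonempty runs of $x$'s. Let $K$ be its set of values on $r\{x,yz\}^*x$. Every $J(n,k)$ generates a subset of $K$.

Lengthening the final run shows that each element of $K$ is generated by $J(n,1)$ for all large $n$. It is also generated by $J(2,2)$. To see this, shorten all runs to length one, so that every prefix has 2-weight at least $-1$ (ignoring $r$ and $z$), and then lengthen the final run to reach $-2$.

Finally, the value of $r(yzx)^{n+1}$ records $n+1$ occurrences of $y$ and the absence of the pair $(z,y)$. A Szilard word of $J(n,1)$ without that pair has an $x$ after every $z$. It has only $n$ occurrences of $x$, and so at most $n$ of $y$. Hence $J(n,1)$ misses this value, and lemma 1 applies. □

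## Conclusion

Among sources defined by monoid identities, theorems 4–6 say exactly how much must accompany the string. For ε-free grammars the complete Szilard word is far more than is needed, since the parity with which each rule is used already suffices, even for multiple context-free grammars. With silent constituents the learner must count exactly. With unboundedly many silent components, no identity at all can be imposed. Empty material can be eliminated without changing the nonempty strings of a language (Seki et al. 1991), so these thresholds reflect differences in strong generative capacity, which CHK's framework was designed to expose.

CHK suggested that their example of interference depends on tectostructures more arbitrary than linguists would expect. Theorem 10 shows that ordinary derivation trees and compositional sources do not exclude it. Together with corollary 9, it places both interference and synergy in Mäkinen's class of GNF grammars.

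For names alone our classification is partial. It covers the balanced abstractions, the locally finite ones, those satisfying $x\approx x^{p+1}$, and every $\approx_{m,p}$. We do not know whether the context-free grammars are identifiable from any abstraction that is neither balanced nor locally finite.
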